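# On the Best Order of Updates for Value Iteration on Stochastic Shortest-Path Problems

Claude

*Autonomous unpublished manuscript*

A sweep of value iteration updates each of the $n$ states once, in some order. We study the best possible sequence of sweeps, in which every sweep may use a new order chosen with full knowledge of the problem. For any stochastic shortest-path problem with positive costs and a proper policy, we compute in polynomial time one list of at most $2n$ states that nearly matches this benchmark. From the zero vector, and for any $\epsilon$ up to half the least cost, cycling through the list reaches error $\epsilon$ with $O(\log^4 n\,(\log\log n)^2\log(\|J^*\|/\epsilon))$ times as many updates as the best sequence of sweeps. For discounted problems, one list gives a near-optimal contraction for all cost functions at once. These bounds count updates, not the time spent building the list. Repeated states are essential: every fixed permutation may lose a factor $\Omega(n^{1/3})$, and the optimal number of sweeps is NP-hard to approximate within any polylogarithmic factor. The proof turns the increments of a run of value iteration into a distance between states.

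*Key words:* Markov decision processes; stochastic shortest-path problems; Gauss–Seidel value iteration; approximation algorithms

## 1. Introduction.

Value iteration solves a Markov decision process by applying Bellman's equation repeatedly. Implementations usually update one state at a time and use each new value immediately, so their speed depends on the order of the states. An acyclic problem is solved by one sweep in the right order, yet may need as many sweeps as it has states in the wrong one.

For stochastic shortest-path problems (SSPs) with positive costs, Bonet [4] bounded the number of iterations from an admissible vector by a polynomial in the number of states, the number of bits of accuracy, and $\|J^*\|/\underline g$. Here $J^*$ is the optimal cost vector and $\underline g$ is the least cost. An argument of Lincoln and Rantzer [10] shows that $O(\|J^*\|/\underline g)$ iterations halve the relative error. This ratio bounds the expected length of an optimal trajectory. It does not reveal how much of a trajectory one well-ordered sweep can account for.

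This paper asks how fast a good order can make value iteration on a given problem, and whether that speed can be attained without an exponential search. The benchmark is $K^*$, the least number of sweeps that brings the zero vector to at least $J^*/2$ when every sweep may have its own order. It bounds from below the running time of every method that works in sweeps, however the method selects its orders.

We show that a fixed list of at most $2n$ states matches this benchmark up to logarithmic factors, and that the list can be computed in polynomial time. Thus, once a few repetitions are allowed, changing the order during a run never gains more than logarithmic factors. Both conclusions fail without repetitions. Two alternating orders can beat every fixed order by a factor $\Omega(n^{1/3})$, and $K^*$ itself is NP-hard to approximate within $2^{(\log n)^{1-c}}$ for every $c>0$.

The result has two limitations. First, the benchmark does not cover schedules that update some states far more often than others, such as prioritized sweeping (Moore and Atkeson [11]). Second, the list comes from a linear program that involves $J^*$, so we do not obtain a faster way to solve a single SSP from scratch. For discounted problems, the program does not involve the costs, and the list can be reused for every cost function.

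Earlier guarantees for orderings rely on special structure. They cover acyclic problems and consistently improving policies (Bertsekas [2]), decompositions into strongly connected components (Dai et al. [6]), and alternating sweeps for eikonal equations (Zhao [15]). Wingate and Seppi [13] give reordering heuristics for general problems. Accelerations such as that of Lee and Ryu [9] modify the synchronous iteration instead of its order. With one control per state and one fixed order, the task is close to the feedback arc set problem, which has polylogarithmic approximations (Seymour [12], Even et al. [7]). That route produces a single permutation, so it cannot reach $K^*$. We know of no earlier polylogarithmic guarantee relative to the best sequence of sweeps.

Several tools are borrowed. Reading a run backward as a controlled process follows Bonet [4]. The list is built by growing overlapping balls, as in the sparse covers of Awerbuch and Peleg [1] and the directed path covers of Haeupler et al. [8], with radii chosen in the manner of Seymour [12]. The main new ingredient is a linear program that relaxes all sequences of sweeps at once, together with an entropy argument that proves its validity.

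Section 2 fixes notation, and §3 states the assumptions. Section 4 gives the main results and their proofs. Section 5 shows why repetitions are needed, and §6 gives an explicit bound in terms of cycle costs. Section 7 closes with open problems.

## 2. Definitions, known facts, and notation.

An SSP consists of:

S1. a set $S$ of $n$ states, and an absorbing, cost-free target $t\notin S$;

S2. a finite nonempty set of controls $U(s)$ for each $s\in S$;

S3. rational transition probabilities $p(s,u,s')$, for $s'\in S\cup\{t\}$; and

S4. rational costs $g(s,u)>0$, the least of which is $\underline g$.

Vectors are indexed by $S$ and vanish at $t$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the sup norm. We write $z^+=\max\{z,0\}$, and $[\![\varphi]\!]$ for the indicator of $\varphi$. Let

$$P_{s,u}J\doteq\sum_{s'\in S}p(s,u,s')J(s'),\qquad (TJ)(s)\doteq\min_{u\in U(s)}\{g(s,u)+P_{s,u}J\}.$$

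The vector $J^*$ gives the least expected total cost from each state. A vector $J$ is *admissible* if $0\le J\le J^*$, and *consistent* if $0\le J\le TJ$. The *excess* of a control is

$$A(s,u)\doteq g(s,u)+P_{s,u}J^*-J^*(s)\ge0 .$$

An *update* $T_s$ replaces $J(s)$ by $(TJ)(s)$ and leaves the other entries unchanged. A *schedule* is a finite sequence $\sigma=(s_1,\dots,s_m)$ of states, and $T_\sigma\doteq T_{s_m}\circ\cdots\circ T_{s_1}$. A *list* is a schedule that contains every state, and a *sweep* is one that contains every state exactly once. One application of $T_\sigma$ is a *pass*, and $\sigma^R$ denotes $R$ consecutive copies of $\sigma$.

The following facts hold under Assumption 3.1 below.

(a) $J^*$ is the unique fixed point of $T$. It satisfies $J^*\ge\underline g$ and $T^k0\to J^*$, and it is computable in polynomial time by linear programming [2, 3].

(b) Every $T_\sigma$ is monotone, nonexpansive, and concave in each component, and it fixes $J^*$.

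(c) If $J$ is consistent, then $J\le T_sJ\le TJ$, and so $T_sJ$ is consistent. Hence the vectors produced from $0$ by any schedule are nondecreasing, consistent, and admissible.

(d) If $T_\sigma0\ge J^*/2$, then $T_\sigma^m0\ge(1-2^{-m})J^*$. Indeed, concavity gives $T_\sigma(\beta J^*)\ge\frac{1+\beta}2J^*$ for $0\le\beta\le1$.

Define $K^*$ as the least $K$ for which some concatenation $\omega$ of $K$ sweeps has $T_\omega0\ge J^*/2$. Define $K(\epsilon)$ in the same way with the requirement $\|J^*-T_\omega0\|\le\epsilon$. A sweep from a consistent $J$ yields at least $TJ$, so both numbers are finite. By (b) and (c), allowing sweeps to skip states would not lower them.

## 3. Assumptions.

**Assumption 3.1.** *Some stationary policy is proper, that is, reaches $t$ with probability one from every state.*

Other policies may be improper, and self-loops are allowed. To keep iterated logarithms positive, we also take $n\ge4$.

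**Assumption 3.2.** *The tolerance satisfies $0<\epsilon\le\underline g/2$.*

A vector within $\epsilon$ of $J^*$ is then at least $J^*/2$. Together with (d), this gives

$$K^*\le K(\epsilon)\le K^*\lceil\log_2(\|J^*\|/\epsilon)\rceil. \tag{1}$$

Starting from zero also covers heuristic vectors $h$ with $h(s)<(Th)(s)$ for all $s$. The costs $g(s,u)+P_{s,u}h-h(s)$ are positive, and a run from $0$ with these costs is the original run from $h$, shifted by $h$. The results then apply to the shifted model.

## 4. A near-optimal list of updates.

Throughout, let

$$q\doteq\lceil\log_2n\rceil,\qquad N\doteq q\lceil\log_2 2q\rceil,\qquad\delta\doteq\frac1{5N},\qquad D\doteq3q,\qquad L\doteq\ln(n+1).$$

Consider the problem of minimizing $\lambda$ over nonnegative variables $\lambda$, $d(a,s)$, $V(a,s)$, and $W(a,s)$, subject to the following constraints for all $a,b,s\in S$ and $u\in U(s)$:

$$d(s,s)\ge1,\qquad d(a,s)\le d(a,b)+d(b,s), \tag{2}$$

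$$V(s,s)\le\lambda J^*(s), \tag{3}$$

$$W(a,s)\ge V(a,s),\qquad W(a,s)\ge V(s,s)+J^*(s)\,(d(a,s)-\delta)^+, \tag{4}$$

$$P_{s,u}W(a,\cdot)\le V(a,s)+\lambda A(s,u). \tag{5}$$

This is a linear program of polynomial size. Denote its value by $\lambda^*$.

*Remarks.* The function $d$ is a directed distance under which any return to a state has length at least one. Imagine an observer who remembers one past state $a$ of a trajectory, called the *anchor*. On arriving at $s$, the observer may move the anchor to $s$ and collect $J^*(s)(d(a,s)-\delta)^+$. Constraints (3)–(5) bound the expected amount collected under every policy. Displacements up to $\delta$ earn nothing, because repetitions in the list will absorb them.

**Theorem 4.1.** (i) *The program is feasible, and $\lambda^*\le(2+L/\delta)K^*$.*

(ii) *From any rational feasible solution of value $\lambda$, one can compute in polynomial time a list $\sigma$ of length at most $2n$ such that, with $R=1+\lfloor6D\lambda/\delta\rfloor$,*

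$$T_\sigma^R(\beta J^*)\ge\min\Big\{2\beta,\frac{1+\beta}2\Big\}J^*\qquad\text{for all }0<\beta\le1. \tag{6}$$

A large $\lambda^*$ therefore certifies that every sequence of sweeps is slow, and a small $\lambda^*$ yields a fast list. Each direction loses a factor $O(\log^2n\log\log n)$. An optimal solution gives

$$R=O\big(K^*\log^4n\,(\log\log n)^2\big). \tag{7}$$

All constants hidden by the $O$ notation are absolute.

**Theorem 4.2.** *For any SSP satisfying Assumption 3.1, one can compute in polynomial time a list $\sigma$ of length at most $2n$ with the following property. For every $J\ge0$ and $0<\epsilon\le\underline g/2$, the error $\|J^*-T_\sigma^mJ\|$ is at most $\epsilon$ after*

$$m=O\Big(K^*\log^4n\,(\log\log n)^2\,\log\frac{\|J^*\|+\|J\|}{\epsilon}\Big)$$

*passes, and it remains so.*

**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, cycling through $\sigma$ from the zero vector reaches error $\epsilon$ with $O(\log^4n\,(\log\log n)^2\log(\|J^*\|/\epsilon))$ times as many updates as the best sequence of sweeps.*

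*Proof.* By (1), the best sequence makes $nK(\epsilon)\ge nK^*$ updates. A pass makes at most $2n$. □

A problem with discount factor $\alpha<1$ fits S1–S3 by sending probability $1-\alpha$ to $t$ under every control. In the next statement, its costs may have any sign.

**Corollary 4.2.** *For a discounted problem, let $K_{1/2}$ be the least number of sweeps whose composition is a $\frac12$-contraction in the sup norm. From the transition probabilities and $\alpha$ alone, one can compute in polynomial time a list $\sigma$ of length at most $2n$ such that $O(K_{1/2}\log^4n\,(\log\log n)^2)$ passes form a $\frac12$-contraction for every cost function.*

*Proof.* Let $M_s$ replace $e(s)$ by $\max_uP_{s,u}e$, and let $M_\omega$ be the composition along a schedule $\omega$. For any costs, induction along $\omega$ gives

$$|T_\omega J-T_\omega J'|\le M_\omega|J-J'|,\qquad \lim_{c\to\infty}T_\omega(-c\mathbf 1)/c=-M_\omega\mathbf 1.$$

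So the Lipschitz constant of $T_\omega$ is $\|M_\omega\mathbf 1\|$, whatever the costs are.

With unit costs, $J^*=\mathbf 1/(1-\alpha)$ and $J^*-T_\omega J=M_\omega(J^*-J)$. Hence $K^*=K_{1/2}$ for the unit-cost model. Apply Theorem 4.1 to that model. Taking $\beta=1/2$ in (6) gives $\|M_{\sigma^R}\mathbf 1\|\le1/2$, and (7) bounds $R$. □

### 4.1. Proofs.

We first associate a process with a list $\omega=(s_1,\dots,s_m)$. A sequence $x_0,\dots,x_k$ of states in $S$ is *covered* by $\omega$ if there are positions $i_0>i_1>\dots>i_k$ with $s_{i_j}=x_j$ for all $j$.

Fix an initial state $x$ and a policy, which may depend on the history. Let $X_k$ and $U_k$ be the state and control at time $k$, and let $\Gamma_k\doteq\sum_{j<k}g(X_j,U_j)$. Let $\tau\le m$ be the first $k$ such that $X_k=t$ or $X_0,\dots,X_k$ is not covered by $\omega$.

**Lemma 4.1.** *For every vector $J$, the value $(T_\omega J)(x)$ is the minimum of $E[\Gamma_\tau+J(X_\tau)]$ over all policies.*

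*Proof.* Match $X_0$ to its last position in $\omega$. Match each $X_{k+1}$ to its last position before the one matched to $X_k$. This greedy matching succeeds exactly as long as the trajectory is covered.

The value written at position $i$ is the minimum over $u$ of $g(s_i,u)$ plus the expected current value of the next state. That current value was written at the next state's last position before $i$, or comes from $J$ if there is no such position. This is the dynamic programming recursion for the stated finite-horizon problem. □

Under any policy and for $0\le\beta\le1$, the process $\Gamma_k+\beta J^*(X_k)$ is a submartingale, because $g(s,u)+\beta P_{s,u}J^*\ge\beta J^*(s)$. Moreover, every bounded stopping time $\tau'$ satisfies

$$E[\Gamma_{\tau'}+J^*(X_{\tau'})]-J^*(x)=E\sum_{k<\tau'}A(X_k,U_k)\ge0. \tag{8}$$

The next three lemmas turn a run of sweeps into a feasible solution. Fix $K=K^*$ sweeps that attain the definition of $K^*$. Let $J_i$ be the vector after sweep $i$, with $J_0=0$. Write $s\prec_i a$ if $s$ is updated strictly before $a$ in sweep $i$. Put

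$$\Delta_i\doteq J_i-J_{i-1},\qquad w_i(s)\doteq\frac{\Delta_i(s)}{J_K(s)},\qquad\Phi\doteq\sum_{i=1}^K(J^*-J_i).$$

Thus $w(s)$ is a probability vector that records in which sweeps $s$ gained its value. Define

$$d(a,s)\doteq\sum_{i=1}^K\big(w_i(s)-[\![s\prec_ia]\!]\,w_i(a)\big)^+. \tag{9}$$

Then $d\le o+v$, where

$$o(a,s)\doteq\sum_i[\![s\not\prec_ia]\!]\,w_i(s),\qquad v(a,s)\doteq\sum_i\big(w_i(s)-w_i(a)\big)^+=\tfrac12\sum_i|w_i(s)-w_i(a)|.$$

**Lemma 4.2.** *The function (9) satisfies (2).*

*Proof.* We have $d(s,s)=\sum_iw_i(s)=1$. We check the triangle inequality for each summand $d_i$, noting that $d_i(a,s)\le w_i(s)$.

- If $s\not\prec_ib$, then $d_i(b,s)=w_i(s)$.
- If $s\prec_ib$ and $b\not\prec_ia$, then $d_i(a,b)+d_i(b,s)=w_i(b)+(w_i(s)-w_i(b))^+\ge w_i(s)$.
- If $s\prec_ib\prec_ia$, the inequality is the subadditivity of $z\mapsto z^+$. □

**Lemma 4.3.** *There are functions $F\ge\hat F\ge0$ on $S\times S$ such that, for all $a$, $s$, and $u$,*

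$$\hat F(s,s)=\Phi(s),\qquad F(a,s)=\Phi(s)+J_K(s)\,o(a,s),\qquad P_{s,u}F(a,\cdot)\le\hat F(a,s)+KA(s,u).$$

*Proof.* Let $J_i^a$ and $\hat J_i^a$ be the vectors just before and just after the update of $a$ in sweep $i$. Set

$$F(a,\cdot)\doteq\sum_i(J^*-J_i^a),\qquad\hat F(a,\cdot)\doteq\sum_i(J^*-\hat J_i^a).$$

Fact (c) gives $F\ge\hat F\ge0$. The first identity holds because $\hat J_i^s(s)=J_i(s)$. The second holds because $J_i(s)-J_i^a(s)=[\![s\not\prec_ia]\!]\Delta_i(s)$.

By (c) again, $\hat J_i^a(s)\le(TJ_i^a)(s)\le g(s,u)+P_{s,u}J_i^a$. Therefore

$$P_{s,u}(J^*-J_i^a)\le J^*(s)-\hat J_i^a(s)+A(s,u).$$

Summing over $i$ completes the proof. □

It remains to control $v$. Adding up $v$ over single transitions can be too costly, so we bound its square by an entropy.

**Lemma 4.4.** *There is a function $G\ge0$ on $S\times S$ such that, for all $a$, $s$, and $u$,*

$$G(s,s)\le LKJ^*(s),\qquad G(a,s)\ge G(s,s)+\tfrac12J_K(s)\,v(a,s)^2,\qquad P_{s,u}G(a,\cdot)\le G(a,s)+LKA(s,u).$$

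*Proof.* Let $\eta_i\doteq\frac1n\sum_sw_i(s)$. Since $K$ is minimal, every sweep changes some value, so $\eta_i>0$. Define

$$y_i(s)\doteq\frac{w_i(s)+\eta_i}2,\qquad c_i(a)\doteq\ln\frac{(n+1)\eta_i}{2y_i(a)}.$$

Each $y(s)$ is a probability vector. Since $0\le w_i(a)\le n\eta_i$, we have $0\le c_i(a)\le L$. Put

$$C(a,s)\doteq J_K(s)\sum_iy_i(s)c_i(a),\qquad G(a,s)\doteq C(a,s)+L\Phi(s).$$

The first claim follows from $C(s,s)\le LJ_K(s)$ and $J_K+\Phi\le KJ^*$.

For the second, Pinsker's inequality [5] gives

$$C(a,s)-C(s,s)=J_K(s)\sum_iy_i(s)\ln\frac{y_i(s)}{y_i(a)}\ge\frac{J_K(s)}2\Big(\sum_i|y_i(s)-y_i(a)|\Big)^2=\frac{J_K(s)}2\,v(a,s)^2.$$

For the third, use $J_K=\sum_i\Delta_i$ to write $C(a,\cdot)$ as a linear combination of the increments:

$$C(a,\cdot)=\sum_i\kappa_i\Delta_i,\qquad\kappa_i\doteq\frac12\Big(c_i(a)+\sum_j\eta_jc_j(a)\Big)\in[0,L].$$

Fix $s$ and $u$, and let $r_i\doteq g(s,u)+P_{s,u}J_i-J_i(s)$ for $0\le i\le K$. Consistency gives $r_i\ge0$, so

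$$P_{s,u}\Delta_i-\Delta_i(s)=r_i-r_{i-1}\le r_i.$$

Consequently,

$$P_{s,u}C(a,\cdot)-C(a,s)\le L\sum_{i=1}^Kr_i,\qquad P_{s,u}\Phi-\Phi(s)=KA(s,u)-\sum_{i=1}^Kr_i .$$

Add $L$ times the equality to the inequality. □

The last two lemmas go in the opposite direction. In them, $d$ is any nonnegative function satisfying (2).

**Lemma 4.5.** *Given a nonempty $Y\subseteq S$, one can find in polynomial time sets $\emptyset\ne B\subseteq H\subseteq Y$ such that*

(i) $d(a,s)>2\delta$ *for all* $a\in B$ *and* $s\in Y\setminus H$;

(ii) $|H|\le\max\{1,\frac23|Y|\}$; *and*

(iii) $|H|^{1+1/q}\le|B|\,|Y|^{1/q}$.

*Proof.* If $|Y|=1$, take $B=H=Y$. Suppose $|Y|\ge2$. By (2), $d(a,s)+d(s,a)\ge1$, so each pair of distinct states is at distance below $1/2$ in at most one direction. By averaging, some $c\in Y$ has $d(c,s)<1/2$ for at most $(|Y|-1)/2$ other states $s\in Y$.

For $0\le j\le N$, let

$$Z_j\doteq\{c\}\cup\{s\in Y:d(c,s)\le2\delta j\}.$$

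Since $2\delta N<1/2$, we have $|Z_j|\le\lfloor(|Y|+1)/2\rfloor\le\frac23|Y|$. Hence $z_j\doteq\ln(|Y|/|Z_j|)$ lies between $\ln\frac32$ and $\ln n$.

If $z_j>(1+1/q)z_{j+1}$ held for all $j<N$, we would get

$$z_0>(1+1/q)^N\ln\tfrac32\ge2q\ln\tfrac32\ge\ln n,$$

which is impossible. Choose $j<N$ with $z_j\le(1+1/q)z_{j+1}$, and set $B=Z_j$ and $H=Z_{j+1}$. This inequality is (iii), and (ii) was shown above. Property (i) is immediate for $a=c$ and follows from the triangle inequality otherwise. □

**Lemma 4.6.** *One can compute in polynomial time a list $\sigma$ of length at most $2n$ for which there is a rule of the following kind. The rule reads any sequence $x_0,x_1,\dots$ in $S$, one state at a time. It maintains $D$ anchors, initially equal to $x_0$, and it declares some times $k\ge1$ to be breaks. Moreover:*

(i) *At time $k$, each anchor is either kept or reset to $x_k$.*

(ii) *At a break $k$, all anchors are reset, and just before this one of them, $a$, satisfies $d(a,x_k)>2\delta$.*

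(iii) *If the sequence is cut just before every break, each piece is covered by $\sigma$.*

*Proof.* We build an ordered tree whose nodes carry subsets of $S$. The root carries $S$, and singletons are leaves. At a node $Y$ with $|Y|\ge2$, put $Y_1=Y$. While $Y_i\neq\emptyset$, apply Lemma 4.5 to $Y_i$ to obtain $B_i\subseteq H_i$, and put $Y_{i+1}=Y_i\setminus B_i$. The sets $B_i$ partition $Y$. The children of $Y$ are $H_1,H_2,\dots$, from left to right.

Let $\sigma$ be the sequence of leaves from left to right. It contains every state. By induction and Lemma 4.5(iii), the number of leaves below $Y$ is at most

$$\sum_i|H_i|^{1+1/q}\le\sum_i|B_i|\,|Y|^{1/q}=|Y|^{1+1/q}.$$

So $\sigma$ has length at most $n^{1+1/q}\le2n$. By Lemma 4.5(ii), a root-to-leaf branch has at most $1+\log_{3/2}n\le D$ nodes. The construction therefore takes polynomial time.

The rule keeps one anchor for each depth, and a current branch that ends in a leaf carrying the current state. To *enter* a node $Y$ at $s\in Y$ means the following: reset the anchor of that depth to $s$ and, if $Y$ is not a leaf, enter at $s$ the child $H_i$ for which $s\in B_i$. Thus, whenever the branch passes from $Y$ to $H_i$, the anchor of $Y$ lies in $B_i$. The anchor of the current leaf is the state it carries.

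Initially, enter the root at $x_0$. On reading $s=x_k$, scan the current branch from the root. At an internal node $Y\ni s$, let $H_i$ be the child on the branch, and let $j$ be such that $s\in B_j$.

- If $j<i$, enter $Y$ anew at $s$ and end the scan.
- If $j\ge i$ and $s\in H_i$, continue the scan at $H_i$.
- If $j\ge i$ and $s\notin H_i$, declare a break.

Also declare a break if the scan reaches the leaf. At a break, reset all anchors to $s$ and enter the root at $s$.

Property (i) is clear. In the third case, $s\in Y_i\setminus H_i$ and the anchor $a$ of $Y$ lies in $B_i$, so $d(a,s)>2\delta$. If the scan reaches the leaf, its anchor is $s$, and $d(s,s)\ge1>2\delta$. This proves (ii). A step without a break ends in the first case, which moves the current leaf strictly to the left. This proves (iii). □

*Proof of Theorem 4.1.* (i) Take $d$ from (9), and set

$$V\doteq2\hat F+G/\delta,\qquad W\doteq2F+G/\delta,\qquad\lambda\doteq(2+L/\delta)K.$$

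Lemma 4.2 gives (2). Lemmas 4.3 and 4.4, with $\Phi\le KJ^*$, give (3), (5), and $W\ge V$.

For the rest of (4), note that $(d-\delta)^+\le o+(v-\delta)^+\le o+v^2/(4\delta)$. Since $J^*\le2J_K$,

$$J^*(s)(d(a,s)-\delta)^+\le2J_K(s)\,o(a,s)+\frac{J_K(s)\,v(a,s)^2}{2\delta}\le W(a,s)-V(s,s).$$

(ii) Let $\sigma$ be the list of Lemma 4.6. Put $J'\doteq T_\sigma^R(\beta J^*)\le J^*$, and fix a state $x$. We may assume that $J'(x)<2\beta J^*(x)$, since otherwise (6) holds at $x$.

Apply Lemma 4.1 to $\omega=\sigma^R$, and take a minimizing policy, so that

$$J'(x)=E[\Gamma_\tau+\beta J^*(X_\tau)].$$

Then $E\Gamma_\tau\le J^*(x)$ and $EJ^*(X_\tau)\le2J^*(x)$. By (8),

$$E\sum_{k<\tau}A(X_k,U_k)\le2J^*(x). \tag{10}$$

Run the rule of Lemma 4.6 along the trajectory, with no break declared on arrival at $t$. Let $a_k^1,\dots,a_k^D$ be the anchors after time $k$, and let

$$\Psi_k\doteq\sum_{l=1}^DV(a_k^l,X_k),$$

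where $V(a,t)=W(a,t)=0$. By (4) and Lemma 4.6(i)–(ii),

$$\Psi_{k+1}+\delta J^*(X_{k+1})[\![k+1\text{ is a break}]\!]\le\sum_{l=1}^DW(a_k^l,X_{k+1}).$$

By (5), the conditional expectation of the right side at time $k$ is at most $\Psi_k+D\lambda A(X_k,U_k)$. Sum over $k<\tau$, and use $\Psi_\tau\ge0$, (3), and (10):

$$\delta\,E\sum_{k\le\tau}J^*(X_k)[\![k\text{ is a break}]\!]\le3D\lambda J^*(x). \tag{11}$$

A sequence with $j$ breaks is covered by $\sigma^{j+1}$, by Lemma 4.6(iii). Hence, if $X_\tau\ne t$, at least $R$ breaks occur by time $\tau$. For $1\le r\le R$, let $\tau_r$ be the earlier of $\tau$ and the $r$th break. Either $\tau_r$ is that break or $X_{\tau_r}=t$. So (11) yields

$$\sum_{r=1}^REJ^*(X_{\tau_r})\le\frac{3D\lambda}\delta J^*(x)\le\frac R2J^*(x).$$

Choose $r$ with $EJ^*(X_{\tau_r})\le J^*(x)/2$. The submartingale property and (8) give

$$J'(x)\ge E[\Gamma_{\tau_r}+\beta J^*(X_{\tau_r})]\ge J^*(x)-(1-\beta)EJ^*(X_{\tau_r})\ge\frac{1+\beta}2J^*(x).\qquad\square$$

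*Proof of Theorem 4.2.* Compute $J^*$, solve the linear program, and take $\sigma$ and $R$ from Theorem 4.1. Write $Q\doteq T_\sigma^R$.

We first bound the iterates from below. One pass from $J\ge0$ makes every entry at least $\underline g$. The vector is then at least $\beta J^*$ with $\beta=\underline g/\|J^*\|$. By (6) and monotonicity, each application of $Q$ doubles $\beta$ while $\beta\le1/3$, and halves $1-\beta$ afterward. Since $\epsilon\le\underline g/2$, the vector is at least $J^*-\epsilon\mathbf 1$ after $O(\log(\|J^*\|/\epsilon))$ applications.

For the bound from above, we have $QJ^*=J^*$ and $Q(J^*/2)\ge\frac34J^*$. Concavity along the ray through $J^*$ gives

$$Q((1+c)J^*)\le(1+c/2)J^*\qquad\text{for all }c\ge0.$$

The bound $J\le(1+c)J^*$ holds initially with $c=\|J\|/\underline g$, and every update preserves it. So the vector is at most $J^*+\epsilon\mathbf 1$ after $O(\log((\|J^*\|+\|J\|)/\epsilon))$ applications of $Q$.

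Further passes do not increase the error, by (b). The bound (7) completes the proof. □

## 5. Why states must be repeated.

Let $K^\circ\ge K^*$ be the least number of sweeps that brings $0$ to at least $J^*/2$ when all sweeps must use the same order.

Call a transition from $s$ to $s'\in S$ *late* for a sweep if $s'$ is not updated strictly before $s$. For a concatenation of $K$ sweeps, the matching in Lemma 4.1 starts in the last sweep. It moves back by one sweep at each transition that is late for the current sweep. The trajectory ceases to be covered at its $K$th late transition.

**Theorem 5.1.** *For every even $\ell\ge2$, there is an SSP with $n=\ell^3$ states, unit costs, and one control per state, for which $K^*\le18$ and $K^\circ\ge\ell/4$.*

*Proof.* The states are pairs $(x,b)$ with $x\in\mathbb Z_\ell$ and layer $b\in\{1,\dots,\ell^2\}$. From $(x,b)$, the system moves to $(x+1,b)$ or to $(x-1,b-1)$ with equal probabilities. Layer $0$ is the target. Thus $J^*(x,b)=2b$.

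Fix an order that attains $K^\circ$. The error after $r$ sweeps is $M^rJ^*$ for a nonnegative matrix $M$, with $MJ^*\le J^*$ and $M^{K^\circ}J^*\le J^*/2$. Hence

$$\sum_{r\ge1}M^rJ^*\le2K^\circ J^*.$$

By Lemma 4.1 and (8), the left side is the expected sum of $J^*$ over the endpoints of all late transitions. Each layer contains a cycle, and therefore a late transition. Start uniformly in the top layer. The expected number of moves within a given layer is one, so by symmetry each transition within it is used $1/\ell$ times on average. It follows that

$$\ell^3\le\sum_{b=1}^{\ell^2}\frac{2b}\ell\le4K^\circ\ell^2.$$

For the upper bound, let $\pi_z$ update the layers in increasing order, and each layer in the order $z-1,z-2,\dots,z-\ell$. Its only late transitions go from $(z-1,b)$ to $(z,b)$. Alternate $\pi_0$ and $\pi_{\ell/2}$.

Lifted to $\mathbb Z$, the first coordinate is a simple symmetric random walk, stopped after at most $2\ell^2$ steps on average. Between consecutive late transitions, its displacement is at least $\ell/2$ in absolute value. By orthogonality of martingale increments, the expected sum of these squared displacements is at most $2\ell^2$. So the expected number of late transitions is at most $9$, and $18$ of them occur with probability at most $1/2$. As $J^*$ never increases along a trajectory, the error after $18$ sweeps is at most $J^*/2$. □

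The hardness result uses *Label Cut*. An instance is a graph with a source, a sink, and a label on each edge. The task is to find the least number $k$ of labels whose edges meet every source–sink path. Zhang et al. [14] proved that, for every $c>0$, it is NP-hard to approximate $k$ within $2^{(\log I)^{1-c}}$, where $I$ is the input length.

**Theorem 5.2.** *For every $c>0$, it is NP-hard to approximate either $K^*$ or $K^\circ$ within $2^{(\log n)^{1-c}}$. This holds even when all policies are proper and $\|J^*\|/\underline g$ is polynomial in $n$.*

*Proof.* Take an instance with $m\ge2$ labels and $1\le k\le m$. Replace any undirected edge by two arcs, and delete the arcs leaving the sink. Make copies of the vertex set in layers $0,1,\dots,\nu$, where $\nu$ is the number of vertices. Copy each arc, with its label, from every layer to the next. Finally, identify the source in layer $0$ with all copies of the sink. A set of labels is a cut in the original graph exactly when its arcs meet every cycle of the new graph.

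A *gadget* has an entry state and one state for each label, arc, and vertex of the new graph. Its controls are as follows.

- At the entry, one control moves to a uniformly random label. For each vertex, another control moves to that vertex with probability $1/m$ and exits otherwise.
- At a label, the controller moves to any arc with that label, or exits.
- At a vertex, the controller moves to any outgoing arc, or exits.
- At an arc, the system moves to its head with probability $1/m$ and exits otherwise.

Connect $m^2$ gadgets in series, each exiting to the entry of the next. The last exits to a state $f$, which moves to $t$ at cost $1$. All other costs equal $1/(60m^2)$.

Any policy spends at most six steps on average in a gadget. So all policies are proper, the small costs total at most $0.1$ in expectation, and $1\le J^*\le1.1$. We show that

$$k/20<K^*\le K^\circ\le10k. \tag{12}$$

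For the upper bound, fix an optimal set of labels. Update $f$ first, and then the gadgets from last to first. Within a gadget, disregard the arc-to-head transitions of the chosen labels. What remains is acyclic, so there is an order in which only the disregarded transitions can be late.

From the entry of a gadget, any policy makes on average at most

$$\frac km\cdot\frac1m+\sum_{j\ge2}m^{-j}\le\frac{3k}{m^2}$$

late transitions in that gadget. Starting inside a gadget adds at most one in expectation. The expected total is therefore at most $4k$. With $10k$ sweeps, the trajectory is covered through $f$ with probability at least $0.6$. By Lemma 4.1, every value is then at least $0.6\ge J^*(s)/2$.

For the lower bound, take any $K$ sweeps with $1\le K\le k/20$, and start at the first entry. On reaching an entry, the controller examines the order of the current sweep.

If some vertex-to-arc transition of the gadget is late, the controller aims for that vertex and then uses the transition. Otherwise, the late arc-to-head transitions meet every cycle, so they involve at least $k$ labels. The controller then draws a label and selects such an arc if there is one.

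In both cases, a late transition occurs in the gadget with conditional probability at least $k/m^2$. Indeed, the current sweep can change before the intended transition only through another late transition.

The probability that the trajectory is covered through $f$ is thus at most the probability that a binomial variable with parameters $m^2$ and $k/m^2$ is below $K$. Since $k\ge20$, Chebyshev's inequality bounds this by $4/k\le0.2$. By Lemma 4.1, the value of the first entry is at most $0.3<1/2$.

This proves (12). The reduction has polynomial size, so the theorem follows. □

By (1) and Theorem 5.2, no polynomial-time algorithm that outputs true sweeps can have the guarantee of Corollary 4.1, unless P = NP.

## 6. A simple bound in terms of cycle costs.

Lemma 4.6 can also be used with an explicit distance. Give each possible transition $s\to s'$ within $S$ the least cost of a control that can cause it. If this graph is acyclic, one sweep solves the problem. Otherwise, let $\gamma\ge\underline g$ be the least total cost of a cycle. The following bound replaces $\underline g$ by $\gamma$ in the ratio studied in [4]. The list it uses is essentially a path cover in the sense of [8].

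**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, one can compute from this weighted graph alone, in polynomial time, a list of length at most $2n$ that takes any admissible vector to error at most $\epsilon$ in*

$$O\Big(\Big(1+\frac{\|J^*\|}\gamma\log n\log\log n\Big)\log\frac{\|J^*\|}\epsilon\Big)$$

*passes.*

*Proof.* Let $\operatorname{dist}(a,s)$ be the least cost of a nonempty path from $a$ to $s$, or $\infty$ if there is none. The function $d\doteq\min\{1,\operatorname{dist}/\gamma\}$ satisfies (2). Let $\sigma$ be the list of Lemma 4.6.

By Lemma 4.6(i)–(ii), a trajectory pays more than $2\delta\gamma$ before its first break and between any two consecutive breaks. Apply Lemma 4.1 with $J=0$ and $\omega=\sigma^R$, and take a minimizing policy from $x$. If $X_\tau\ne t$, then at least $R$ breaks have occurred, so $\Gamma_\tau\ge2\delta\gamma R$. Since $E\Gamma_\tau\le J^*(x)$, equation (8) and Markov's inequality give

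$$J^*(x)-(T_\sigma^R0)(x)\le EJ^*(X_\tau)\le\frac{\|J^*\|}{2\delta\gamma R}\,J^*(x).$$

Take $R=\lceil\|J^*\|/(\delta\gamma)\rceil$, and apply (d) and monotonicity. □

## 7. Summary and conclusions.

On every SSP with positive costs and a proper policy, one list of at most $2n$ states converges from zero as fast as the best sequence of sweeps, up to logarithmic factors, for tolerances up to $\underline g/2$. The list is computable in polynomial time, although the optimal number of sweeps is hard to approximate. For discounted problems, the same list serves all cost functions.

Three questions remain open. The first is whether a similar guarantee is possible against arbitrary schedules, which may nest repetitions inside one another. The second is whether the list can be built within roughly the time of $K^*$ sweeps and without knowing $J^*$. That would turn our bound on updates into a bound on total running time. The third is the correct power of $\log n$, which we have not tried to optimize.
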